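# Sublinear Width via Kernel Domination: How Many Particles Does a Brownian Kernel Neural Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brownian kernel neural network (BKerNN) of Follain and Bach is defined by a measure over projections and computed with $m$ particles. We ask how large $m$ must be to reproduce the predictions of the infinite-width model on $n$ data points with almost the same penalty. General representer and sparsification theorems give $m=O(n)$, and we show that exact minimisers can need $n/2$ particles, even in the plane. Our main result is that allowing a factor $1+\varepsilon$ in the penalty lowers the width to $\varepsilon^{-4}n^{1-1/d+o(1)}$ in fixed dimension $d$. This holds for every data set, every non-negative loss, every regularisation parameter and all five BKerNN penalties, and $d$ can be replaced by the number of learnt features. The exponent $1-1/d$ is optimal. The key step shows that, on any $n$ points, one mixture of projected Brownian kernels dominates all of them up to a factor $n^{1-1/d+o(1)}$.

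## 1. Introduction

Infinitely wide networks are attractive because training them is a convex problem over measures. What is computed, however, has finite width, and it matters how much is lost in between. For the ReLU, counting parameters shows that order $n/d$ neurons are needed merely to fit generic labels on $n$ points of $\mathbb R^d$, while $n$ neurons reach the infinite-width optimum. In fixed dimension, the required width is linear in $n$.

This count breaks down for the model of Follain and Bach (2024), where each neuron, or particle, has its own activation:
$$f(x)=c+\frac1m\sum_{j=1}^m g_j(w_j^\top x),\qquad\text{with penalty}\quad\frac1m\sum_{j=1}^m\|g_j'\|_{L^2(\mathbb R)}.$$
A single generic direction interpolates any labels at distinct points, so width affects the training problem only through the penalty. Their experiments suggest that few particles are enough, but they give no bound on the number.

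In this work, we determine the width needed to come within a fixed factor $1+\varepsilon$ of the infinite-width penalty, without changing any prediction on the sample. In the worst case over data sets, it is $n^{1-1/d+o(1)}$. For instance, any $n$ points of the plane need only about $\sqrt n$ particles, however they are clustered or aligned. We first review the closest results and the ideas that we borrow.

**Representer theorems and sampling.** Carathéodory's theorem gives minimisers with $O(n)$ neurons (Rosset et al., 2007; Bach, 2017a). Maurey sampling and its refinements (Matoušek, 1996; Siegel, 2023) use fewer neurons but change the predictions. The width that they guarantee for a given relative accuracy therefore diverges as the regularisation vanishes. Similarly, error bounds for sliced kernels (Hertrich, 2024) control the entries of a kernel matrix, but give no relative control of its small eigenvalues.

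**Spectral sparsification.** Any sum of $n\times n$ positive semidefinite matrices has a spectral approximation with $O(n/\varepsilon^2)$ terms (de Carli Silva et al., 2016). Basu et al. (2025) show that high rank alone does not improve on $n$. They describe the sparsity achievable by subsampling through a parameter that must be estimated for each family. Our approximation is one-sided and may use new directions. We obtain it by the usual leverage-score argument (Spielman and Srivastava, 2011; Bach, 2017b), once a mixture dominating all projected kernels has been found. The log-determinant argument of Kiefer and Wolfowitz (1960) provides such a mixture with a factor $n$. Our main task is to lower that factor.

**Ridge functions and slabs.** On Sobolev classes, $m$ ridge functions approximate as well as $m^{d/(d-1)}$ parameters do (Maiorov, 1999), which suggests the exponent $1-1/d$ for regular designs. The same exponent appears in maximal inequalities for slabs (Córdoba, 1977; Oberlin and Stein, 1982). These average over uniformly distributed directions, whereas a learnt measure can concentrate on the exceptional ones. We handle arbitrary directions by running a broad–narrow argument in the spirit of Bourgain and Guth (2011) on the partition trees of Matoušek (1992). The removal of large values from one level to the next is inspired by Guth et al. (2024).

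### 1.1 Plan of the Paper and Notations

Section 2 recalls the model. Section 3 constructs the dominating kernel. Section 4 derives the upper bound on the width, the matching lower bound, and the example for exact minimisers. Lemmas are proved in Appendix A.

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$, and $\mathcal S^{d-1}$ for the unit sphere of $\|\cdot\|$. The order on symmetric matrices is $\preceq$, and $[J]:=\{1,\dots,J\}$. A set is $r$-separated if its points are at mutual distance at least $r$. The constant $C$ depends only on $d$ and may change from line to line. We assume $n\ge2$.

## 2. Finite and Infinite Width

The definitions in this section are those of Follain and Bach (2024). We fix points $x_1,\dots,x_n\in\mathbb R^d$.

### 2.1 Networks and Their Cost

Let $\mathcal H$ be the space of functions $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and $\|g\|_{\mathcal H}^2:=\int(g')^2<\infty$. Its reproducing kernel is $k^{(B)}(a,b)=(|a|+|b|-|a-b|)/2$.

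**Definition 1 (Networks).** A network is a representation
$$f=c+\int g(w^\top\cdot)\,{\rm d}\mu(g,w),$$
where $c\in\mathbb R$ and $\mu$ is a probability measure on $\mathcal H\times\mathcal S^{d-1}$ with finite *cost* $\int\|g\|_{\mathcal H}\,{\rm d}\mu$. It has width $m$ if $\mu$ is uniform on $m$ pairs. For $y\in\mathbb R^n$, $\Omega_\infty(y)$ is the infimum of the costs of networks with $f(x_i)=y_i$ for all $i$, and $\Omega_m(y)$ is the same infimum at width $m$.

### 2.2 Properties of the Kernel Matrices

Let $K^{(w)}:=(k^{(B)}(w^\top x_i,w^\top x_{i'}))_{i,i'}$, so that $K^{(tw)}=|t|K^{(w)}$. For a measure $\nu$ on $\mathbb R^d$, let $K_\nu:=\int K^{(w)}{\rm d}\nu(w)$.

For a finitely supported signed measure $\alpha$ of total mass zero, set $S_{\alpha,w}(t):=\alpha\{x:w^\top x>t\}$. Integration by parts and Plancherel's identity give
$$\int g(w^\top x)\,{\rm d}\alpha(x)=\int g'S_{\alpha,w},\qquad \eta_\alpha(w):=\int S_{\alpha,w}^2=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat\alpha(tw)|^2}{t^2}\,{\rm d}t.\tag{1}$$
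We identify $\alpha\in\mathbb R^n$ with the measure that puts mass $\alpha_i$ at $x_i$ and $-\sum_i\alpha_i$ at the origin. Then $\eta_\alpha(w)=\alpha^\top K^{(w)}\alpha$.

Consider a network of cost $D>0$, and let $\nu$ be the law of $w$ under $\|g\|_{\mathcal H}\,{\rm d}\mu/D$. By (1) and the Cauchy–Schwarz inequality,
$$\Big(\sum_i\alpha_i(f(x_i)-c)\Big)^2\le D^2\,\alpha^\top K_\nu\alpha\quad\text{for all }\alpha\in\mathbb R^n.\tag{2}$$
We also use the following elementary equivalence, for $K\succeq0$ and $z\in\mathbb R^n$:
$$(\alpha^\top z)^2\le D^2\alpha^\top K\alpha\ \text{ for all }\alpha\iff z=K\beta\ \text{ for some }\beta\text{ with }\beta^\top K\beta\le D^2.\tag{3}$$

### 2.3 Penalties

For a loss $\ell\ge0$ and $\lambda>0$, the BKerNN problem is
$${\rm OPT}_\infty:=\inf_{\nu,c,\alpha}\ \frac1n\sum_{i=1}^n\ell\big(y_i,(K_\nu\alpha)_i+c\big)+\frac\lambda2\alpha^\top K_\nu\alpha+\lambda\,\Omega_{\rm weights}(\nu),\tag{4}$$
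where $\nu$ ranges over probability measures on $\mathbb R^d$. Restricting $\nu$ to be uniform on $m$ points defines ${\rm OPT}_m$.

Let $\Sigma_\nu:=\int ww^\top{\rm d}\nu$, with eigenvalues $\sigma_1,\dots,\sigma_d$. Let $\varphi(t)$ be either $t/2$ or $\log(1+st)/(2s)$ with $s>0$. The five penalties are:

1. the **basic penalty** $\frac12\int\|w\|\,{\rm d}\nu$;
2. the **variable** and **concave variable penalties** $\sum_a\varphi\big(\sqrt{(\Sigma_\nu)_{aa}}\big)$;
3. the **feature** and **concave feature penalties** $\sum_a\varphi(\sqrt{\sigma_a})$.

For the basic penalty, at finite or infinite width, (4) equals the infimum of the empirical risk plus $\lambda$ times the cost (Follain and Bach, 2024, Section 2.4).

## 3. A Kernel Dominating All Projections

In this section, we compare what several signed measures gain from choosing one direction each with what they gain from a common direction.

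Let $d\ge2$, let $X\subset\mathbb R^d$ be finite, and let $\alpha_1,\dots,\alpha_J$ be signed measures on $X$ of total mass zero. For $\Phi:X\to\mathbb R^J$, write
$$\langle\alpha,\Phi\rangle:=\sum_{j}\int\Phi_j\,{\rm d}\alpha_j,\qquad M:=\max_{|w|=1}\sum_{j}\eta_{\alpha_j}(w).$$

### 3.1 Bumps and Hölder Functions

For a norm $\mathsf N$ on $\mathbb R^d$, a scale $r>0$ and a function $\Phi$ of class $C^{d+1}$, define
$$[\Phi]_{\mathsf N,r}(x):=\max_{0\le a\le d+1}\ \sup_{\mathsf N(v_1),\dots,\mathsf N(v_a)\le r}\big|D^a\Phi(x)[v_1,\dots,v_a]\big|.$$
By John's theorem, there is a matrix $A_{\mathsf N}$ with $|A_{\mathsf N}x|\le\mathsf N(x)\le\sqrt d\,|A_{\mathsf N}x|$. We also fix a smooth function $\theta:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le2$ and $0$ for $|x|\ge3$.

The first lemma says that bumps of a common shape cost the square root of their number, whatever their positions and sizes.

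**Lemma 2 (Cost of Bumps).** *Let $\mathsf N\le\sqrt d\,|\cdot|$ be a norm. For $r$ in a finite subset of $2^{\mathbb Z}$, let $\Phi_r:\mathbb R^d\to\mathbb R^J$ satisfy $[\Phi_r]_{\mathsf N,r}\le H$ and vanish outside $N_r$ balls of $\mathsf N$-radius $3\sqrt d\,r$. Then*
$$\Big|\Big\langle\alpha,\sum_r\sqrt r\,\Phi_r\Big\rangle\Big|\le CH\Big(M\sum_rN_r\Big)^{1/2}.$$

A Hölder function on $X$ is, up to a constant, a sum of $O(|X|)$ such bumps. This gives the second lemma.

**Lemma 3 (Cost of Hölder Functions).** *If $R:X\to\mathbb R^J$ satisfies $|R(x)-R(x')|\le H|x-x'|^{1/2}$, then $|\langle\alpha,R\rangle|\le CH\sqrt{M|X|}$.*

Appendices A.1 and A.2 contain the proofs.

### 3.2 A Tree of Directions

We use the partition theorem of Matoušek (1992) in the following form. Given $N$ points of $\mathbb R^p$ and an integer $2\le q<N$, there is a partition into classes of size in $[q,2q)$ such that each closed half-space splits at most $O_p((N/q)^{1-1/p})$ classes. A class is *split* if it has points both inside and outside the half-space. For $p=1$, consecutive blocks form such a partition.

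Set $p:=d-1$ and fix integers $B\ge2$ and $T\ge1$. Consider directions that satisfy
$$w_j=(u_j,1),\quad u_j\in[-1,1]^p,\quad J\ge d(4B^p)^T,\quad\text{any $d$ of the $w_j$ are linearly independent.}\tag{5}$$
We build a tree of depth $T$ whose nodes are subsets of $[J]$. The root, at level $0$, is $[J]$. The children of a node $\tau$ are given by the partition theorem, applied to $(u_j)_{j\in\tau}$ with $q=\lfloor|\tau|/(2B^p)\rfloor$. This tree has the following properties.

- A node at level $l$ has between $J(4B^p)^{-l}\ge d$ and $JB^{-pl}$ elements.
- A node has at most $4B^p$ children.
- A closed half-space splits at most $C_0B^{p-1}$ children of a given node, where $C_0\ge1$ depends only on $d$.

Let $\tau^+$ be the parent of $\tau$. Each node carries the norm
$$|x|_\tau:=\max_{j\in\tau}|w_j^\top x|,$$
and $|x|_\tau\le|x|_{\tau^+}\le\sqrt d\,|x|$. We write $A_\tau$ and $[\cdot]_{\tau,r}$ for the objects of Section 3.1 attached to this norm.

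Now fix $r>0$ and a constant $\kappa$ depending only on $d$. Take weights $a_{j,b}\ge0$ for $j\in[J]$ and $b\in\mathbb Z$, finitely many of them non-zero, with $\sum_ba_{j,b}\le2/J$. The weighted overlap of the corresponding slabs, and their total weight, are
$$s_j(x):=\sum_ba_{j,b}\mathbf 1\{|w_j^\top x/r-b|\le\kappa\},\qquad s_\tau:=\sum_{j\in\tau}s_j,\qquad E(\tau):=\sum_{j\in\tau}\sum_ba_{j,b}.$$

**Lemma 4 (Pruning).** *Let $C_1:=2dC_0+4$ and $h_l:=2B^{-pT}(C_1B^{p-1})^{T-l}$. There are sets $U_\tau\subset\mathbb R^d$, indexed by the nodes other than the root, with the following properties. Define $t_\tau:=s_\tau$ at the leaves and*
$$t_\tau(x):=\sum_{\tau'\text{ child of }\tau}\mathbf 1\{x\notin U_{\tau'}\}\,t_{\tau'}(x)$$
*at the other nodes. Then, for $\tau$ at level $l$:*

1. *$t_\tau\le h_l$ everywhere;*
2. *if $l\ge1$, any subset of $U_\tau$ that is $r$-separated for $|\cdot|_\tau$ has at most $B^C(E(\tau^+)/h_l)^d$ points.*

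The proof, in Appendix A.3, rests on an alternative at each point $x$. If few children contribute at $x$, the overlap is small. If many contribute, the partition property forces most of them into a parallelepiped spanned by directions of slabs through $x$. The point $x$ then lies in an intersection of $d$ slabs that is small in the norm of such a child, and these intersections can be counted. No lower bound on angles or determinants is needed.

### 3.3 The Dominating Kernel

**Theorem 5 (Summing Inequality).** *If $|X|\le n+1$, then for all Euclidean unit vectors $w_1,\dots,w_J$,*
$$\sum_{j}\eta_{\alpha_j}(w_j)\le n^{1-1/d}e^{C\sqrt{\log n}}\,\max_{|w|=1}\sum_{j}\eta_{\alpha_j}(w).$$

The constant depends neither on $J$ nor on the geometry of $X$.

**Proof of Theorem 5.** Let $B:=\lceil e^{\sqrt{\log n}}\rceil$, and let $T$ be the least integer with $B^T\ge n^{1/d}$. Then $1\le T\le1+\sqrt{\log n}$ and $B^T\le Bn^{1/d}$.

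*Reductions.* Sort the indices according to the largest coordinate of $w_j$ in absolute value, and keep the class that contributes most. This loses a factor $d$ and does not increase $M$. After permuting coordinates, rescale each $w_j$ to the form $(u_j,1)$ with $u_j\in[-1,1]^p$. This does not decrease $e_j:=\eta_{\alpha_j}(w_j)$. Discard the zero terms and normalise so that $\sum_je_j=1$. We must bound $M$ from below.

Take $J_0\ge\max(J,d(4B^p)^T)$ and replace each $(\alpha_j,w_j)$ by $q_j:=\lceil J_0e_j\rceil$ copies of $(\alpha_j/\sqrt{q_j},w_j)$. Neither $\sum_je_j$ nor $M$ changes. We now have $J_0\le J\le2J_0$ and $e_j\le2/J$.

Let $g_j':=S_{\alpha_j,w_j}$ and $F(x):=(g_j(w_j^\top x))_{j\in[J]}$. By (1), $\|g_j'\|_{L^2}^2=e_j$ and $\langle\alpha,F\rangle=1$.

There is a compactly supported $\psi\in C^{d+1}$ such that the functions $r^{-1/2}\psi'(\cdot/r-b)$, for $r\in2^{\mathbb Z}$ and $b\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$. Indeed, one can take the primitive of a sufficiently smooth wavelet of Daubechies (1988), which has mean zero. Let $[-\kappa,\kappa]$ contain the support of $\psi$.

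Truncate the expansion of each $g_j'$ in this basis, and then perturb the $u_j$ so that (5) holds. By (1) and continuity, we can do both while keeping $\langle\alpha,F\rangle\ge1/2$. Additive constants do not affect the pairing, so we may write, with finite sums,
$$F=\sum_r\sqrt r\,F_r,\qquad (F_r)_j(x)=\sum_b\gamma_{j,r,b}\,\psi(w_j^\top x/r-b),\qquad\sum_{r,b}\gamma_{j,r,b}^2\le\frac2J.$$

*Decomposition at one scale.* Fix $r$ and apply Lemma 4 with $a_{j,b}=\gamma_{j,r,b}^2$. Write $E_r$ for the corresponding function $E$. Let $Z_{\tau,r}$ be a maximal subset of $U_\tau$ that is $r$-separated for $|\cdot|_\tau$, and set
$$\chi_{\tau,r}(x):=1-\prod_{z\in Z_{\tau,r}}\big(1-\theta(A_\tau(x-z)/r)\big).$$
This function equals $1$ near each point of $U_\tau$, and it vanishes outside $|Z_{\tau,r}|$ balls of $|\cdot|_\tau$-radius $3\sqrt d\,r$. Near any point, at most $C$ factors differ from $1$, so $[\chi_{\tau,r}]_{\tau,r}\le C$.

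For a leaf $\tau$, let $V_{\tau,r}$ be $F_r$ with its coordinates outside $\tau$ set to zero. For the other nodes, let
$$V_{\tau,r}:=\sum_{\tau'\text{ child of }\tau}(1-\chi_{\tau',r})V_{\tau',r}.$$
Telescoping gives
$$F_r=V_{{\rm root},r}+\sum_{\tau\ne{\rm root}}\chi_{\tau,r}V_{\tau,r}.\tag{6}$$

At a leaf, $[V_{\tau,r}]_{\tau,r}^2\le Cs_\tau$, because for each $j$ and $x$ at most $2\kappa+1$ values of $b$ contribute. At another node, the children occupy disjoint coordinates and have smaller norms. The Leibniz rule therefore gives
$$[V_{\tau,r}]^2_{\tau,r}(x)\le C\sum_{\tau'\text{ child of }\tau}\mathbf 1\{x\notin U_{\tau'}\}\,[V_{\tau',r}]^2_{\tau',r}(x).$$
By induction and the first part of Lemma 4, every node at level $l$ satisfies
$$[V_{\tau,r}]_{\tau,r}^2\le C^Tt_\tau\le C^Th_l.\tag{7}$$

*The pruned terms.* Let $\tau$ be at level $l\ge1$. We have $\sum_rE_r(\tau^+)\le2|\tau^+|/J\le2B^{-p(l-1)}$. The second part of Lemma 4 then gives
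$$\sum_r|Z_{\tau,r}|\le B^Ch_l^{-d}\Big(\sum_rE_r(\tau^+)\Big)^d\le B^{C}B^{-pdl}h_l^{-d}.$$
Apply Lemma 2 with the norm $|\cdot|_\tau$ and $H^2=C^Th_l$. Since $d=p+1$ and $h_l\ge B^{-T-(p-1)l}$,
$$\Big\langle\alpha,\sum_r\sqrt r\,\chi_{\tau,r}V_{\tau,r}\Big\rangle^2\le MC^TB^CB^{-pdl}h_l^{-p}\le MC^TB^CB^{pT-2pl}.$$
There are at most $(4B^p)^l$ nodes at level $l$. Summing over nodes and levels, the pruned terms contribute at most $\sqrt M\,C^TB^CB^{pT/2}$ to $\langle\alpha,F\rangle$.

*The remainder.* Let $R:=\sum_r\sqrt r\,V_{{\rm root},r}$. Since $h_0=2C_1^TB^{-T}$, inequality (7) gives
$$|R(x)-R(x')|\le C^TB^{-T/2}\sum_{r\in2^{\mathbb Z}}\sqrt r\,\min\Big(1,\frac{|x-x'|}r\Big)\le C^TB^{-T/2}|x-x'|^{1/2}.$$
Combining Lemma 3 with (6), we obtain
$$\frac12\le\langle\alpha,F\rangle\le\sqrt M\,C^TB^C\big(B^{pT/2}+\sqrt n\,B^{-T/2}\big).$$
With our choice of $B$ and $T$, this yields $1\le M\,n^{1-1/d}e^{C\sqrt{\log n}}$. ∎

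The separation argument of Pietsch (1967) turns this inequality into a statement about kernels.

**Theorem 6 (Dominating Kernel).** *Let $V\subset\mathbb R^d$ be a subspace of dimension $k\ge1$, equipped with any norm $\|\cdot\|$. For any $x_1,\dots,x_n$, there is a probability measure $\rho$ on the unit sphere of $V$ such that*
$$K^{(w)}\preceq L\,\|w\|\,K_\rho\quad\text{for all }w\in V,\qquad L:=n^{1-1/k}e^{C_k\sqrt{\log n}},$$
*where $C_k$ depends only on $k$.*

The uniform measure cannot play the role of $\rho$. Put masses $1$ at $(i,\delta)$ and $-1$ at $(i,0)$, for $i\in[n/2]$. Then $\eta_\alpha$ reaches its maximum $\delta n^2/4$ in the vertical direction, and is at most $\delta n/2$ outside arcs of length $O(\delta)$. As $\delta\to0$, the uniform measure needs a factor of at least $n/2$.

**Proof of Theorem 6.** The case $k=1$ follows from homogeneity. Suppose next that $V=\mathbb R^d$ with the Euclidean norm, and let $L$ be the factor in Theorem 5. On the unit sphere, consider the functions
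$$v\mapsto\sum_j\big(L\,\eta_{\alpha_j}(v)-\eta_{\alpha_j}(w_j)\big),$$
indexed by finite families of vectors $\alpha_j\in\mathbb R^n$ and unit vectors $w_j$. They form a convex cone of continuous functions. By Theorem 5 with $X=\{0,x_1,\dots,x_n\}$, this cone is disjoint from the open cone of strictly negative functions.

The Hahn–Banach and Riesz theorems give a probability measure $\rho$ under which all these functions have non-negative integral. Families with a single term give the claim.

In general, John's theorem provides an isomorphism $\Theta:\mathbb R^k\to V$ with $\|\Theta v\|\le|v|\le\sqrt k\,\|\Theta v\|$. The Euclidean case, applied to the points $\Theta^\top x_i$, gives a measure $\rho'$ with
$$K^{(\Theta v)}\preceq L\sqrt k\,\|\Theta v\|\int K^{(\Theta u)}{\rm d}\rho'(u).$$
Replacing $\Theta u$ by $\Theta u/\|\Theta u\|$ can only increase the integral. ∎

## 4. Width Analysis

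### 4.1 Upper Bound

We now state the main result.

**Theorem 7 (Sublinear Width).** *For each $k\ge1$ there is a constant $C_k$ with the following property. Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, let $\nu$ be a probability measure supported in a subspace of dimension $k$, let $\varepsilon\in(0,1]$, and let*
$$m\ge\varepsilon^{-4}\,n^{1-1/k}\,e^{C_k\sqrt{\log n}}.\tag{8}$$

1. *If $\nu$ has a finite first moment, there is a measure $\hat\nu$, uniform on $m$ points, with $K_{\hat\nu}\succeq K_\nu$ and $\int\|w\|\,{\rm d}\hat\nu\le(1+\varepsilon)\int\|w\|\,{\rm d}\nu$.*
2. *If $\nu$ has a finite second moment, there is a measure $\hat\nu$, uniform on $m$ points, with $K_{\hat\nu}\succeq K_\nu$ and $\Sigma_{\hat\nu}\preceq(1+\varepsilon)\Sigma_\nu$.*

*Consequently, if (8) holds with $k=d$, then for all labels, all non-negative losses, all $\lambda>0$ and each of the five penalties,*
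$${\rm OPT}_m\le(1+\varepsilon)\,{\rm OPT}_\infty\qquad\text{and}\qquad\Omega_m(y)\le(1+\varepsilon)\,\Omega_\infty(y).$$

**Proof of Theorem 7.** Let $V$ be the span of the support of $\nu$. The case $V=\{0\}$ is trivial. Taking $C_k$ non-decreasing in $k$, we may assume that $\dim V=k$. Set $\delta:=\varepsilon/10$.

*Sampling.* Suppose that we have a norm $\mathsf N$ on $V$ and a probability measure $\nu_1$ on $\{\mathsf N\le R\}$, where $1\le R\le2\sqrt{k/\delta}$, such that $K_{\nu_1}=K_\nu$. Take $\rho$ and $L$ from Theorem 6 for this norm. Draw $v_1,\dots,v_m$ independently from $\pi:=(1-\delta)\nu_1+\delta\rho$. Almost surely,
$$K^{(v_j)}\preceq(RL/\delta)K_\pi.$$

The matrix Chernoff inequality (Tropp, 2012) states that independent matrices $0\preceq Y_j\preceq\Lambda I$, of size at most $n$ and with mean $I$, satisfy $\frac1m\sum_jY_j\succeq(1-\delta)I$ except with probability $ne^{-m\delta^2/(2\Lambda)}$. We apply it to $Y_j=K_\pi^{-1/2}K^{(v_j)}K_\pi^{-1/2}$ on the range of $K_\pi$. Under (8), with $C_k$ large enough, with probability at least $3/4$,
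$$\frac1m\sum_jK^{(v_j)}\succeq(1-\delta)K_\pi\succeq(1-\delta)^2K_\nu.$$
On this event, the uniform measure $\hat\nu$ on the points $w_j:=v_j/(1-\delta)^2$ satisfies $K_{\hat\nu}\succeq K_\nu$.

*First claim.* Take $\mathsf N:=\|\cdot\|/\int\|w\|\,{\rm d}\nu$. Let $\nu_1$ be the image of $\mathsf N(w)\,{\rm d}\nu(w)$ under $w\mapsto w/\mathsf N(w)$, and let $R=1$. Every particle then has $\mathsf N(w_j)=(1-\delta)^{-2}\le1+\varepsilon$.

*Second claim.* Use coordinates on $V$ in which $\Sigma_\nu=I_k$, and let $\mathsf N$ be their Euclidean norm. Set
$$t(w):=\max\big(1,|w|\sqrt{\delta/k}\big),\qquad Z:=\int t\,{\rm d}\nu\le1+\delta.$$
Let $\nu_1$ be the image of $t\,{\rm d}\nu/Z$ under $w\mapsto Zw/t(w)$. By homogeneity, $K_{\nu_1}=K_\nu$. We can take $R=2\sqrt{k/\delta}$, and
$$\Sigma_{\nu_1}=Z\int\frac{ww^\top}{t(w)}\,{\rm d}\nu\preceq(1+\delta)I_k.$$
Since $\Sigma_\rho\preceq I_k$, we also have $\Sigma_\pi\preceq(1+\delta)I_k$. Moreover,
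$$\mathbb E\Big\|\frac1m\sum_jv_jv_j^\top-\Sigma_\pi\Big\|_F^2\le\frac{\mathbb E|v_1|^4}m\le\frac{8k^2}{\delta m}.$$
Under (8), Markov's inequality makes this Frobenius norm at most $\delta$ with probability at least $3/4$. When both events occur,
$$\Sigma_{\hat\nu}\preceq(1+2\delta)(1-\delta)^{-4}I_k\preceq(1+\varepsilon)I_k.$$

*Consequences.* Let $(\nu,c,\alpha)$ have finite objective in (4). Take $\hat\nu$ from the first claim for the basic penalty, and from the second claim otherwise. Since $\varphi$ is increasing and concave with $\varphi(0)=0$,
$$\Omega_{\rm weights}(\hat\nu)\le(1+\varepsilon)\,\Omega_{\rm weights}(\nu).$$
By (3), there is $\beta$ with $K_{\hat\nu}\beta=K_\nu\alpha$ and $\beta^\top K_{\hat\nu}\beta\le\alpha^\top K_\nu\alpha$. The predictions are unchanged, and the bound on ${\rm OPT}_m$ follows.

Finally, take a network of cost $D>0$ that interpolates $y$, and apply the first claim to the measure $\nu$ of (2). By (3), $y-c\mathbf 1=K_{\hat\nu}\beta$ with $\beta^\top K_{\hat\nu}\beta\le D^2$. Use the directions $\bar w_j:=w_j/\|w_j\|$ and the activations $g_j:=\|w_j\|\sum_i\beta_ik^{(B)}(\bar w_j^\top x_i,\cdot)$. This network interpolates $y$, and its cost is
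$$\frac1m\sum_j\big(\|w_j\|\,\beta^\top K^{(w_j)}\beta\big)^{1/2}\le\sqrt{1+\varepsilon}\,D.\qquad∎$$

The constant in (8) does not involve the ambient dimension. If an infinite-width solution uses only $k$ linear features, as the feature penalties encourage, it can be replaced by $n^{1-1/k+o(1)}$ particles for fixed $\varepsilon$, however large $d$ is.

The particles depend on $\nu$ and on the inputs, but not on $\alpha$. They therefore serve for all labels that are later fitted with the same learnt kernel.

### 4.2 Lower Bound

We now show that the exponent cannot be improved. The result is a trade-off between width and norm, of the kind studied for Lipschitz constants by Bubeck et al. (2021). From here on, $\|\cdot\|$ is the Euclidean norm.

**Theorem 8 (Optimality of the Exponent).** *Let $d\ge2$, let $x_1,\dots,x_n$ be $\Delta$-separated points of the unit ball, and let $y$ be uniform in $\{-1,1\}^n$. With probability at least $1-Ce^{-n/C}$, for all $m\le n^{1-1/d}$,*
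$$\frac{\Omega_m(y)}{\Omega_\infty(y)}\ge\frac1C\sqrt{\frac{n\Delta}m}.$$
*On the same event, ${\rm OPT}_m/{\rm OPT}_\infty$ obeys the same bound for the loss $(y-y')^2/2$, the basic penalty and all $0<\lambda\le2/n$.*

A grid has $\Delta\ge n^{-1/d}/C$, so any constant approximation factor requires width of order $n^{1-1/d}$. The range of $\lambda$ includes the value $2\max_i|x_i|/n$ used in several experiments of Follain and Bach (2024).

**Proof of Theorem 8.** We may assume that $n$ is large, so that $m\le n/8$.

*Infinite width.* The labels are $1/2$-Hölder with constant $2/\sqrt\Delta$. Lemma 3 with $J=1$ gives
$$\alpha^\top y\le C\sqrt{n/\Delta}\,\max_{|w|=1}\sqrt{\eta_\alpha(w)}\qquad\text{whenever }\textstyle\sum_i\alpha_i=0.$$
The maximum is the support function of the compact set
$$\mathcal A:=\{(g(w^\top x_i))_i:\|g\|_{\mathcal H}\le1,\ |w|=1\}.$$
By separation, $y\in C\sqrt{n/\Delta}\,{\rm conv}(\mathcal A)+\mathbb R\mathbf 1$. Hence $\Omega_\infty(y)\le C\sqrt{n/\Delta}$.

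*Small eigenvalues at width $m$.* Let $v=(v_1,\dots,v_m)$ satisfy $\sum_j|v_j|=1$, and write $K_v:=\sum_jK^{(v_j)}$. Cut $[-1,1]$ into $2q$ intervals of length $1/q$, where $q:=\lfloor n/(8m)\rfloor$. For $v_j\ne0$, let $a_{ji}:=v_j^\top x_i/|v_j|$, and let $\bar a_{ji}$ be the midpoint of its interval.

Require that, for each such $j$ and each interval, the $\alpha_i$ with $a_{ji}$ in that interval sum to zero. These are at most $2qm\le n/4$ linear constraints. They imply $\sum_i\alpha_i=0$ and
$$\alpha^\top K_v\alpha=\alpha^\top Q\alpha,\qquad Q:=\sum_j|v_j|Q_j,$$
where $Q_j$ is the Gram matrix in $\mathcal H$ of the functions $k^{(B)}(a_{ji},\cdot)-k^{(B)}(\bar a_{ji},\cdot)$.

These functions have squared norm $|a_{ji}-\bar a_{ji}|\le1/(2q)$, so ${\rm tr}\,Q\le8m$. At most $n/4$ eigenvalues of $Q$ therefore exceed $32m/n$. We obtain a subspace $W_v\perp\mathbf 1$, of dimension at least $n/2$, on which $\alpha^\top K_v\alpha\le32(m/n)|\alpha|^2$.

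*Uniformity over the particles.* The entries of $K^{(w)}$ are $2$-Lipschitz in $w$, so $\|K_v-K_{v'}\|_{\rm op}\le2n\sum_j|v_j-v_j'|$. Take an $n^{-2}$-net of the admissible $v$ for the norm $\sum_j|v_j|$, with at most $(3n^2)^{md}$ elements.

By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the projection of $y$ on a fixed subspace of dimension at least $n/2$ has norm at least $\sqrt n/2$, except with probability $2e^{-n/C}$. The nets for all $m\le n^{1-1/d}$ have $e^{o(n)}$ elements in total. With the stated probability, every $v$ thus admits a unit vector $\alpha\perp\mathbf 1$ with
$$\alpha^\top y\ge\sqrt n/2\qquad\text{and}\qquad\alpha^\top K_v\alpha\le34m/n.$$

Consider a network of width $m$ and cost $D$ with $\sum_i(f(x_i)-y_i)^2\le n/16$. It cannot be constant, so $D>0$, and its matrix $K_\nu$ in (2) has the form $K_v$. Hence $\sqrt n/4\le D\sqrt{34m/n}$, which gives $D\ge n/(24\sqrt m)$. This proves the first claim.

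For the second, ${\rm OPT}_\infty\le\lambda\Omega_\infty(y)$, whereas
$${\rm OPT}_m\ge\min\Big(\frac1{32},\frac{\lambda n}{24\sqrt m}\Big)\ge\frac{\lambda n}{64\sqrt m}.\qquad∎$$

### 4.3 Exact Minimisers

The slack $\varepsilon$ in Theorem 7 is necessary for sublinear width.

**Lemma 9 (Alternating Labels on a Polygon).** *Let $n=2q$ with $q\ge3$ odd, let $x_i=(\cos(\pi i/q),\sin(\pi i/q))$, and let $y_i=(-1)^i$. Then $\Omega_\infty(y)=n/\sqrt2$, and an interpolating network of width $m$ with this cost exists if and only if $m\ge n/2$.*

Appendix A.4 contains the proof. On the same data, $n^{1/2+o(1)}$ particles come within any fixed factor $1+\varepsilon$ of the optimal cost.

## 5. Conclusion

In fixed dimension, the worst-case width that BKerNN needs to match its infinite-width limit up to a factor $1+\varepsilon$ is $n^{1-1/d+o(1)}$. Exact minimisation can require linear width, as does interpolation with ReLU neurons. Learning the activations thus saves a polynomial factor in width, without any assumption on the data.

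We have not optimised the dependence on $\varepsilon$, and we do not know whether $e^{C\sqrt{\log n}}$ can be replaced by a power of $\log n$. Our results concern the optimal value at each width. Whether gradient-based training finds such narrow networks is a separate question.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 2

Let $A:=A_{\mathsf N}$, whose operator norm is at most $\sqrt d$. Set $\phi_r:=\sqrt r\,\Phi_r\circ A^{-1}$ and $\phi:=\sum_r\phi_r$. The support of $\phi_r$ has volume at most $CN_rr^d$, and its derivatives of order $a\le d+1$ are bounded by $CHr^{1/2-a}$.

Let $\omega_r(\xi):=(r|\xi|)^{-(d+1)}+(r|\xi|)^{d+1}$. Plancherel's identity, at orders $0$ and $d+1$, gives
$$\int|\xi|^{d+1}\omega_r(\xi)\,|\hat\phi_r(\xi)|^2\,{\rm d}\xi\le CH^2N_r.$$
Since $\sum_{r\in2^{\mathbb Z}}1/\omega_r\le C$, we have $|\hat\phi|^2\le C\sum_r\omega_r|\hat\phi_r|^2$. Therefore
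$$\int|\xi|^{d+1}|\hat\phi(\xi)|^2\,{\rm d}\xi\le CH^2\sum_rN_r.$$
On the other hand, polar coordinates and (1) give
$$\sum_j\int\frac{|\hat\alpha_j(A^\top\xi)|^2}{|\xi|^{d+1}}\,{\rm d}\xi=\pi\int_{|v|=1}\sum_j\eta_{\alpha_j}(A^\top v)\,{\rm d}v\le CM.$$
By Fourier inversion,
$$\langle\alpha,\phi\circ A\rangle=(2\pi)^{-d}\sum_j\int\hat\phi_j(\xi)\,\overline{\hat\alpha_j(A^\top\xi)}\,{\rm d}\xi.$$
The Cauchy–Schwarz inequality concludes the proof. ∎

### A.2 Proof of Lemma 3

We use a Whitney-type decomposition and the standard linear bound on the size of a net-tree (see Har-Peled and Mendel, 2006).

For $r\in2^{\mathbb Z}$, choose maximal $r$-separated sets $X_r\subset X$ with $X_{2r}\subset X_r$. Order $X$ arbitrarily and, for $z\in X_r$, set
$$\theta_{r,z}(x):=\theta\Big(\frac{x-z}r\Big)\prod_{z'\in X_r,\ z'<z}\Big(1-\theta\Big(\frac{x-z'}r\Big)\Big).$$
These functions sum to $1$ on $X$, have bounded overlap, and satisfy $[\theta_{r,z}]_{|\cdot|,r}\le C$.

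On $X$, the function $P_r:=\sum_{z\in X_r}R(z)\theta_{r,z}$ equals $R$ for small $r$ and is constant for large $r$. Also on $X$, we have $P_r-P_{2r}=\sqrt r\,\Phi_r$, where
$$\Phi_r:=r^{-1/2}\sum_{z\in X_r}\sum_{z'\in X_{2r}}(R(z)-R(z'))\,\theta_{r,z}\,\theta_{2r,z'}.$$
A term vanishes unless $r\le|z-z'|\le9r$. Let $N_r$ count these pairs. Then $[\Phi_r]_{|\cdot|,r}\le CH$, and $\Phi_r$ vanishes outside $N_r$ balls of radius $3r$.

Each such pair has a member in $X_r\setminus X_{16r}$. A given point lies in this difference for at most four values of $r$, and belongs to at most $C$ pairs for each of them. Hence $\sum_rN_r\le C|X|$. Since each $\alpha_j$ has mass zero, $\langle\alpha,R\rangle=\langle\alpha,\sum_r\sqrt r\,\Phi_r\rangle$, and Lemma 2 applies. ∎

### A.3 Proof of Lemma 4

Say that a tuple $(j_1,\dots,j_d)$ *encloses* $\tau$ if every $w_j$ with $j\in\tau$ lies in the parallelepiped $\{\sum_a\lambda_aw_{j_a}:|\lambda_a|\le1\}$. For $\tau$ at level $l\ge1$, define
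$$\Gamma_\tau:=\sum_{\substack{(j_1,\dots,j_d)\in(\tau^+)^d\\ \text{enclosing }\tau}}s_{j_1}\cdots s_{j_d},\qquad\zeta_l:=\frac{(h_l/B)^d}{(4B^p)^{d+1}},\qquad U_\tau:=\{\Gamma_\tau\ge\zeta_l\}.$$

*Second property.* If $(j_1,\dots,j_d)$ encloses $\tau$, then $|x|_\tau\le\sum_a|w_{j_a}^\top x|$. An intersection of $d$ slabs with these directions therefore has $|\cdot|_\tau$-diameter at most $2d\kappa r$. By comparing volumes, it contains at most $C$ points of any set that is $r$-separated for $|\cdot|_\tau$.

For such a set $Z\subset U_\tau$, expanding the products in $\Gamma_\tau$ gives
$$\zeta_l|Z|\le\sum_{z\in Z}\Gamma_\tau(z)\le C\,E(\tau^+)^d.$$
This is the required bound, since $B\ge2$.

*First property.* At a leaf, $s_\tau\le2|\tau|/J\le h_T$. Suppose that the property holds at level $l$. Fix a node $\tau$ at level $l-1$ and a point $x$. Let $\mathcal T$ be the set of children $\tau'$ such that $x\notin U_{\tau'}$ and $s_{\tau'}(x)\ge h_l/B$. We claim that
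$$|\mathcal T|\le2dC_0B^{p-1}.\tag{9}$$

Suppose otherwise. Independently for each $\tau'\in\mathcal T$, draw a representative $j\in\tau'$ with probability $s_j(x)/s_{\tau'}(x)$. Choose $d$ representatives whose directions have the largest determinant in absolute value. This determinant is non-zero by (5). By Cramer's rule, their parallelepiped contains the directions of all the representatives.

The parallelepiped is an intersection of $2d$ closed half-spaces, and each of them splits at most $C_0B^{p-1}$ children. Some $\tau'\in\mathcal T$ is therefore split by none of them. Its representative lies in the parallelepiped, so the whole of $\tau'$ is enclosed.

Thus, in every outcome, there are distinct $\tau_1,\dots,\tau_d\in\mathcal T$ whose representatives enclose some $\tau'\in\mathcal T$. For a fixed choice of $(\tau_1,\dots,\tau_d,\tau')$, the probability of this event is at most
$$\frac{\Gamma_{\tau'}(x)}{(h_l/B)^d}<(4B^p)^{-(d+1)},$$
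because $x\notin U_{\tau'}$. There are at most $(4B^p)^{d+1}$ choices, so the union of these events has probability less than $1$. This contradiction proves (9).

The children in $\mathcal T$ contribute at most $h_l$ each to $t_\tau(x)$. Since $t_{\tau'}\le s_{\tau'}$, every other child contributes at most $h_l/B$. Therefore
$$t_\tau(x)\le(2dC_0+4)B^{p-1}h_l=h_{l-1}.\qquad∎$$

### A.4 Proof of Lemma 9

A half-plane contains consecutive vertices of the polygon. Hence $S_{y,w}$ takes values in $\{-1,0,1\}$. It vanishes outside the range of the projections $w^\top x_i$, so $\eta_y(w)\le2$ for unit $w$, with strict inequality unless $w$ is a vertex.

For $w=x_j$, the function $S_{y,w}$ equals $(-1)^{j+l}$ between $\cos(\pi(l+1)/q)$ and $\cos(\pi l/q)$, for $0\le l<q$. Thus $\eta_y(x_j)=2$. A primitive $g$ of this function satisfies
$$g(x_j^\top x_i)=(-1)^i\tan\Big(\frac\pi{2q}\Big)\Big|\sin\frac{\pi(i-j)}q\Big|+\text{constant},$$
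as one checks by taking consecutive differences.

By (1), an interpolating network of cost $D$ has $n=\sum_iy_if(x_i)\le\sqrt2\,D$. At finite width, equality holds exactly when each particle with $g\ne0$ has a vertex as its direction $w$, with $g'$ a positive multiple of $S_{y,w}$. Such interpolants correspond to the solutions $a\in\mathbb R_+^{\mathbb Z/q\mathbb Z}$, $c'\in\mathbb R$ of
$$z_i:=\sum_{j\in\mathbb Z/q\mathbb Z}a_j\Big|\sin\frac{\pi(i-j)}q\Big|=1-c'(-1)^i,$$
where each particle contributes to a single $a_j$.

The sequence $z$ has odd period $q$, so $c'=0$. The identity
$$z_{i+1}+z_{i-1}-2\cos(\pi/q)\,z_i=2\sin(\pi/q)\,a_i$$
then forces $a_i=\tan(\pi/(2q))>0$ for all $i$. These values do solve the system, since $\sum_{j=0}^{q-1}\sin(\pi j/q)=\cot(\pi/(2q))$. Hence $q$ particles are necessary and sufficient. ∎
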